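\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Superpositions of $C^k$ Functions of $k\ge3$ Variables\\ and Algebraic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a finite network can compute when its nonlinear units have only finitely many derivatives. Let $k<n$ and $r=\max\{k,3\}$. We prove that if a smooth function of $n$ variables is a finite superposition of algebraic functions and $C^r$ functions of $k$ variables, then it satisfies an algebraic partial differential equation on a set of positive measure. Depth and width are unrestricted, and every unit may depend on the target. This extends the Hilbert--Ostrowski obstruction from analytic units to units whose smoothness only has to match their number of inputs. For every $k\ge3$ it gives an explicit entire function of $k+1$ variables that is not a superposition of $C^k$ functions of $k$ variables on any open set. The main tool is a closed range theorem for linear superposition operators along an arbitrary finite family of foliations.
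\end{abstract}

\noindent\textbf{Keywords:} superpositions; Hilbert's thirteenth problem; linear measurements; Kolmogorov--Arnold networks; algebraic differential equations; foliations; closed range

\section{Introduction}
Krylov and Penkin \cite{kp} show that linear measurements followed by scalar nonlinearities approximate every continuous functional on a compact subset of a Hilbert space, and they relate this model to Kolmogorov--Arnold networks. Their number of units may grow as the error decreases. In finite dimension, depth removes this growth: by Kolmogorov's theorem \cite{kolm}, finitely many continuous scalar nonlinearities represent any continuous function on a cube exactly.

Kolmogorov's nonlinearities are very irregular. The classical question, a form of Hilbert's thirteenth problem, is whether differentiable units can do the same, at least for analytic targets. Kolmogorov conjectured that they cannot \cite{vh,vit04}.

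For infinitely differentiable units the answer comes from a count \cite{hilbert,ostrowski}. Up to order $d$, a function of $n$ variables has about $d^n$ Taylor coefficients, while $m$ units with $k<n$ inputs have about $md^k$. For large $d$ this forces an algebraic relation among the derivatives of the output. The count fails at any fixed smoothness, because the order $d$ that it needs tends to infinity with $m$.

We prove that its conclusion nevertheless holds for units of class $C^r$ with $r=\max\{k,3\}$. The smoothness depends neither on the size of the network nor on the number of variables of the target. The theorem does not reach $C^1$ units, for which Kolmogorov stated his conjecture.

The proof differentiates one order at a time. Each differentiation gives an equation that is linear in the new, rough derivatives. We show that such an equation also has a differentiable solution, substitute that solution, and differentiate again. In this way the units can be eliminated from last to first. Section~\ref{sec:main} carries out the elimination, and Appendices~\ref{app:avg}--\ref{app:reg} prove the linear statement.

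\section{Main result}\label{sec:main}
A \emph{Nash map} is a real analytic map with a semialgebraic graph, defined on an open set. Affine maps, polynomials and smooth semialgebraic branches of algebraic functions are examples. A \emph{$(k,r)$-network} with $m$ gates computes $f$ on a nonempty open set $\Omega\subset\R^n$ if, for $z\in\Omega$,
\[
 v_j=\Lambda_j(z,u_1,\dots,u_{j-1})\in\R^k,\qquad u_j=g_j(v_j)\quad(1\le j\le m),\qquad f=\Lambda(z,u_1,\dots,u_m).
\]
Here the gates $g_j$ are real $C^r$ functions and $\Lambda_j,\Lambda$ are Nash maps, each defined on an open set containing the values of its argument. The network is \emph{affine} if all $\Lambda_j$ and $\Lambda$ are affine. Every finite superposition of addition and $C^r$ functions of at most $k$ variables is an affine $(k,r)$-network.

\begin{theorem}[Networks satisfy algebraic differential equations]\label{thm:main}
Let $1\le k<n$ and $r=\max\{k,3\}$. If $f\in C^\infty(\Omega)$ is computed by a $(k,r)$-network, then there are an integer $d$ and a nonzero real polynomial $Q$ such that
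\[
 Q\bigl((\partial^\alpha f)_{|\alpha|\le d}\bigr)=0
\]
on a set of positive measure. If $f$ is analytic and $\Omega$ is connected, the equation holds on all of $\Omega$. For affine networks with $m$ gates, $d$ and $\deg Q$ are bounded in terms of $n$ and $m$.
\end{theorem}

The analytic input is the following theorem. Write $C^{1+}$ for the $C^1$ functions whose gradient is H\"older continuous with some positive exponent.

\begin{theorem}[Linear superpositions]\label{thm:lin}
Let $1\le k<n$ and $r=\max\{k,3\}$. Let $t_1,\dots,t_m$ be $C^r$ submersions from a nonempty open subset of $\R^n$ to Euclidean spaces of dimension at most $k$. This open set contains the closure of a ball $\Omega_0$ with the following property. Let $E\subset\Omega_0$ have positive measure, let $a_1,\dots,a_p$ be bounded and measurable, let $j(1),\dots,j(p)\in\{1,\dots,m\}$, and put
\[
 \cL h=\sum_{i=1}^p a_i\cdot(h_i\circ t_{j(i)}).
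\]
\begin{enumerate}
\item[(a)] For some $E'\subset E$ of positive measure, $\{\cL h|_{E'}:h_i\in L^2\}$ is closed in $L^2(E')$.
\item[(b)] Suppose that $a_i,q\in C^{1+}(\overline\Omega_0)$ and that $\cL h=q$ on $E$ for some bounded measurable $h$. Then $\cL\tilde h=q$ on a subset of $E$ of positive measure, for some $\tilde h\in C^{1+}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We pass freely to smaller sets of positive measure.

\step{Step 1 (the foliations of the network).}
Insert $n$ initial gates $u_j=v_j=z_j$, and let $m$ now denote the total number of gates. After shrinking $\Omega$, each $v_j$ has constant rank, and $v_j$ is a $C^r$ function of a submersion $t_j$ formed by some of its components. Take $\Omega_0$ from Theorem~\ref{thm:lin}, and let $\cF_j$ be the set of functions $h\circ t_j$ on $\overline\Omega_0$ with $h\in C^{1+}$.

Since $r\ge3$, the function $u_j$ and the components of $(\nabla g_j)(v_j)$ lie in $\cF_j$. By the chain rule, the entries of $dt_j$ are Nash functions of finitely many elements of $\cF_1\cup\dots\cup\cF_{j-1}$. Since $k<n$, Cramer's rule gives a vector field $X_j$ with entries of the same kind and $dt_j\,X_j=0$. We arrange, in the initial shrinking, that $X_j$ vanishes nowhere.

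\step{Step 2 (the inductive statement).}
Let $y=(y_\alpha)$ denote finitely many variables, and let $Jf=(\partial^\alpha f)$. Consider the assertion
\begin{quote}
$(P_j)$ There are a finite tuple $b$ from $\cF_1\cup\dots\cup\cF_j$, a polynomial $Q(y,b)$, and a set $E\subset\Omega_0$ of positive measure such that $Q(Jf(z),b(z))=0$ and $Q(\cdot,b(z))\not\equiv0$ for all $z\in E$.
\end{quote}
The theorem asserts $(P_0)$. We will use the following fact twice.

$(*)$ Let $V$ be a semialgebraic set of pairs $(y,b)$ whose fibers over all $b$ have empty interior. At each point of $V$, one of the finitely many polynomials defining $V$ satisfies $Q(y,b)=0$ and $Q(\cdot,b)\not\equiv0$. Otherwise all their signs would be locally constant in $y$, and the fiber would have an interior point.

Applying $(*)$ to the graph of $\Lambda$ gives $(P_m)$. We now assume $(P_j)$ and prove $(P_{j-1})$.

\step{Step 3 (reduction to a simple root).}
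List the variables $y_\alpha$ by increasing $|\alpha|$. Fix $z\in E$ and view $Q$ as a polynomial in the last $y_\alpha$ that occurs in it. If all its coefficients vanish at $(Jf(z),b(z))$, replace $Q$ by a coefficient that is not identically zero at $b(z)$, and repeat. This stops before the variables run out, since a nonzero constant does not vanish. Then replace $Q$ by the derivative in $y_\alpha$ for which the root is simple.

There are finitely many possible outcomes, so we may assume that the outcome is the same for all $z\in E$. If $d$ is its order, then
\[
 \sigma(z,\xi)=\sum_{|\alpha|=d}\partial_{y_\alpha}Q\bigl(Jf(z),b(z)\bigr)\,\xi^\alpha
\]
is a nonzero polynomial in $\xi$ for every $z\in E$.

\step{Step 4 (repeated differentiation).}
Let $c=(c_1,\dots,c_N)$ be the members of the tuple taken from $\cF_j$, and keep the name $b$ for the others. Write $X=X_j$, so that $Xc=0$. Enlarge $b$ so that the entries of $X$ and of $dt_1,\dots,dt_{j-1}$ are Nash functions of $b$.

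We construct $Q_0=Q,Q_1,\dots,Q_N$, polynomial in $y$ and Nash in $(b,c)$. At each stage we shrink $E$ and add to $b$ finitely many elements of $\cF_1\cup\dots\cup\cF_{j-1}$. The tuple $c$ does not change. The function $Q_l$ will involve only $y_\alpha$ with $|\alpha|\le d+l$, and at $(Jf(z),b(z),c(z))$, $z\in E$, it will satisfy
\begin{equation}\label{eq:symbol}
 Q_l=0,\qquad \sum_{|\alpha|=d+l}\partial_{y_\alpha}Q_l\;\xi^\alpha=\sigma(z,\xi)\,(X(z)\cdot\xi)^l.
\end{equation}

Suppose that $Q_l$ is given, and write $b_i=h_i\circ t_{j(i)}$ with $j(i)<j$. A $C^1$ function vanishing on $E$ has zero gradient at the density points of $E$. Differentiating along $X$ at those points gives
\[
 \sum_{\alpha,\nu}\partial_{y_\alpha}Q_l\;X^\nu\,\partial_\nu\partial^\alpha f
 +\sum_{i,e}\partial_{b_i}Q_l\;(dt_{j(i)}X)_e\;(\partial_eh_i)\circ t_{j(i)}=0.
\]
This is a linear equation for the continuous functions $\partial_eh_i$. Its coefficients and its first sum are $C^{1+}$. By Theorem~\ref{thm:lin}(b), it remains true on a smaller $E$ when the $\partial_eh_i$ are replaced by suitable $\tilde h_{ie}\in C^{1+}$. Add the functions $\tilde h_{ie}\circ t_{j(i)}$ to $b$, and let $Q_{l+1}$ be the resulting expression. Its terms of highest order come from the first sum, which gives \eqref{eq:symbol}. We never need the $\tilde h_{ie}$ to be derivatives.

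\step{Step 5 (elimination of the last gate).}
By \eqref{eq:symbol}, each $Q_l$ has a nonzero derivative in a variable $y_\alpha$ that does not occur in $Q_0,\dots,Q_{l-1}$. Hence for $z\in E$ the point $(Jf(z),b(z),c(z))$ satisfies
\[
 Q_0=\dots=Q_N=0,\qquad \operatorname{rank}\partial_y(Q_0,\dots,Q_N)=N+1.
\]
For fixed $b$, these conditions define a manifold of dimension $\dim y-1$ in the variables $(y,c)$. Its projection to the $y$-space has empty interior. The projection of the whole solution set to the $(y,b)$-space is semialgebraic by the Tarski--Seidenberg theorem \cite{bcr}. Thus $(*)$ gives $(P_{j-1})$, and induction gives $(P_0)$.

An analytic function vanishing on a set of positive measure in a connected domain is zero. For affine networks, all the Nash functions above are polynomials, whose degrees and numbers of variables are bounded in terms of $n$ and $m$. Quantifier elimination, with their coefficients treated as parameters, preserves such bounds. This proves the last two assertions.
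\end{proof}

\section{Explicit corollaries (entire functions and polynomials)}
Let $\nu_i=2^{i!}$, let $\alpha_j=(\nu_{nj+1},\dots,\nu_{nj+n})$, and define the entire function
\[
 F_n(z)=\sum_{j\ge1}\frac{z^{\alpha_j}}{\alpha_j!}.
\]

\begin{corollary}[An explicit function]\label{cor:entire}
If $k<n$ and $r=\max\{k,3\}$, no $(k,r)$-network computes $F_n$ on a nonempty open set. In particular, for $k\ge3$, the function $F_{k+1}$ is nowhere a superposition of $C^k$ functions of $k$ variables.
\end{corollary}

\begin{proof}
We use the classical gap argument to show that $F=F_n$ satisfies no algebraic differential equation. Put $\vartheta_i=z_i\partial_i$. Such an equation could be written as $P(z,(\vartheta^\beta F)_\beta)=0$ with a nonzero polynomial $P$. Choose $P$ of least degree in the derivative variables. Then the power series $P_\beta=(\partial_{y_\beta}P)(z,\vartheta F)$ are not all zero. Let $s$ be their least order of vanishing, and let $p_\beta$ be their homogeneous parts of degree $s$.

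If $F^{<j}$ is the sum of the first $j-1$ terms, Taylor's formula gives
\[
 P(z,\vartheta F^{<j})=-\sum_\beta P_\beta\,\vartheta^\beta(F-F^{<j})+O\bigl(|z|^{2|\alpha_j|}\bigr).
\]
The left side has degree $O(|\alpha_{j-1}|)=o(|\alpha_j|)$. Comparing terms of degree $|\alpha_j|+s$ yields $\sum_\beta p_\beta(z)\alpha_j^\beta=0$ for all large $j$. This is impossible. Since $\nu_{i+1}=\nu_i^{\,i+1}$, any nonzero polynomial evaluated at $\alpha_j$ is eventually dominated by one of its monomials.
\end{proof}

\begin{corollary}[Polynomials]
For $k,n,r$ as above and every $m$, some polynomial in $n$ variables is not computed on any open set by an affine $(k,r)$-network with $m$ gates.
\end{corollary}

\begin{proof}
Let $d$ bound both the order and the degree in Theorem~\ref{thm:main}. The monomials of degree at most $d$ in $(\partial^\alpha F_n)_{|\alpha|\le d}$ are linearly independent power series. Finitely many Taylor coefficients witness this, so it also holds for a sufficiently long Taylor polynomial of $F_n$.
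\end{proof}

\section{Applications}
\subsection{Functionals on compact subsets of a Hilbert space}
Let $K$ be a compact convex subset of a real Hilbert space $H$, of dimension greater than $k$. Choose continuous affine maps $\iota\colon[0,1]^{k+1}\to K$ and $\pi\colon H\to\R^{k+1}$ with $\pi\circ\iota=\mathrm{id}$, and put $f=F_{k+1}\circ\pi$. Consider models that apply an affine $(k,r)$-network to finitely many continuous linear measurements. Composing with $\iota$ shows that no such model equals $f$ on $K$.

This also constrains the approximations of \cite{kp} and their deep analogues. Suppose that models converge to $f$ uniformly on $K$. Then their size, their weights (including the norms of the measurements), or the $C^{r+1}$ norms of their gates must be unbounded. Otherwise, after composing with $\iota$, the Arzel\`a--Ascoli theorem would give an exact representation of $F_{k+1}$.

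\subsection{Relation to Kolmogorov--Arnold networks}
Liu et al.\ \cite{kan} ask how depth relates to the smoothness of the edge functions. A finite Kolmogorov--Arnold network with $C^3$ edge functions is an affine $(1,3)$-network. Hence every analytic function that it computes is differentially algebraic, at any depth and width. Adding multiplication nodes or smooth algebraic normalizations does not change this. Neither does adding blocks that read $k<n$ features, if they are of class $C^{\max\{k,3\}}$.

\paragraph{Remark on the literature.}
Ostrowski \cite{ostrowski}, following Hilbert \cite{hilbert}, used differential transcendence to rule out superpositions of analytic and algebraic functions. This is also the setting of Beloshapka's analytic complexity \cite{bel}. Vitushkin \cite{vit54} proved that some $C^s$ function of $n$ variables is not a superposition of $C^r$ functions of $k$ variables when $n/s>k/r$, which says nothing about smoother targets. The theorems of Vitushkin and Henkin on analytic targets \cite{vit64,vh} need only $C^1$ smoothness, but they concern \emph{linear} superpositions whose inner functions are fixed in advance. They are the closest predecessors of Theorem~\ref{thm:lin}(a).

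Several ideas in the proof are borrowed. Removing an unknown function by differentiating along its level sets is Abel's method (see \cite{pp}). Improving measurable solutions by averaging is standard for functional equations \cite{jarai}. Lemma~\ref{lem:join} is a local form of the orbit theorem \cite{suss}, and Lemma~\ref{lem:mix} follows the use of iterated flows in \cite{cnsw}. Operator algebras graded by a semilattice come from $N$-body theory \cite{abg}.

\section{Conclusion}
Smooth outputs of networks with $C^k$ gates of $k\ge3$ variables obey the same kind of obstruction as outputs of analytic networks. The proof replaces the derivatives that the gates lack by regular solutions of linear equations.

Three derivatives are used in the elimination and in Appendix~\ref{app:reg}. The requirement $r\ge k$ enters only through the Lie brackets in Lemmas~\ref{lem:join} and~\ref{lem:mix}. We do not know whether it can be replaced by a bound independent of $k$.

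\appendix
\section{Averaging along leaves}\label{app:avg}
A \emph{foliation} $T$ is a $C^r$ submersion $t_T$ to a space of dimension at most $k$, possibly zero. Its \emph{leaves} are the fibers, and $V_T=\ker dt_T$. Locally, $t_T$ is part of a $C^r$ chart $(t_T,x)$ onto a box. The \emph{coordinate fields} $\partial/\partial x_i$ are $C^{r-1}$, and the translations $\phi^T_\sigma\colon x\mapsto x+\sigma$ are $C^r$. Write $T\preceq S$ if $V_T\subset V_S$.

\begin{lemma}[Joins]\label{lem:join}
After shrinking the domain and identifying foliations with equal tangent spaces, the given foliations lie in a finite family $\cS$ in which any $T,U$ have a least upper bound $T\vee U$. At every point, $V_{T\vee U}$ is spanned by the Lie brackets of length at most $k$ of the coordinate fields of $T$ and $U$.
\end{lemma}

\begin{proof}
Take any nonempty finite collection of foliations. For $j\le k$, let $\Delta_j$ be the span of the brackets $[X_1,[X_2,\dots]]$ of length at most $j$ of their coordinate fields. These brackets are $C^{r-j}$. Shrink the domain so that all ranks are constant.

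Unless the foliations coincide, $\Delta_1$ has rank at least $n-k+1$. So either $\Delta_k$ is the whole tangent bundle, or $\Delta_j=\Delta_{j+1}$ for some $j<k$. In each case we obtain a $C^1$ distribution $\Delta$, spanned by brackets, that is invariant under the translations.

Among all compositions $\Phi(\sigma,z)$ of translations within the domain, choose one, and a point $(\sigma_0,z_0)$, for which the rank $\rho$ of $\partial_\sigma\Phi$ is maximal. By invariance, the image of $\partial_\sigma\Phi$ lies in $\Delta$. Freeze all but $\rho$ suitable parameters, and restrict $z$ to a suitable affine subspace of dimension $n-\rho$ through $z_0$. Since $\partial_z\Phi$ is invertible, $\Phi$ becomes a local $C^r$ diffeomorphism. The $z$-component $t$ of its inverse is a submersion with $\ker dt\subset\Delta$.

Appending another translation cannot increase the rank, so every coordinate field lies in $\ker dt$. The kernel of a $C^2$ submersion is closed under brackets. Thus $\ker dt=\Delta$, and on every open subset $t$ is the least foliation above the collection.

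Apply this to each nonempty subset $I$ of the given foliations, obtaining $t_I$. Apply it again to each pair $t_I,t_J$. By minimality the result is $t_{I\cup J}$, and we obtain the bracket property. Finally, shrink until no further inclusion between the finitely many distributions can appear.
\end{proof}

Choose concentric balls $\Omega_0\Subset\Omega_1\Subset\Omega$ so small that $\overline\Omega$ lies inside all the charts and $t_S$ is a function of $t_T$ whenever $T\preceq S$. Fix a linear order on $\cS$ extending $\preceq$. Let $\mu=\omega\,dz$, where $0\le\omega\in C_c^\infty(\Omega)$ and $\omega=1$ on $\Omega_1$.

In the chart of $T$, write $\mu=\int\mu^T_y\,dy$ with $\mu_y^T$ carried by the leaf $t_T=y$, and put
\[
 \Av_Tu(z)=\int u\,d\mu^T_{t_T(z)}.
\]
This operator is self-adjoint on $L^2(\mu)$ and bounded on every $L^p(\mu)$. If $T\preceq S$, the same holds uniformly on the leaves of $S$, and $\Av_T\Av_S,\ \Av_S\Av_T\le C\Av_S$.

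For a word $w=T_1\cdots T_l$, put $\Av_w=\Av_{T_1}\cdots\Av_{T_l}$. Its \emph{join} is $T_1\vee\dots\vee T_l$. Call it \emph{mixing} if it is a concatenation of $n$ nonempty blocks that all have the same join.

\begin{lemma}[Mixing words]\label{lem:mix}
Let $w$ be mixing with join $S$, and let $\eta>0$. Then $\Av_w=R+K$, where $R$ and $K$ preserve positivity, $R1\le\eta$ everywhere, and $K\le C_\eta\Av_S$.
\end{lemma}

\begin{proof}
We have
\[
 \Av_wu(z)=\int u(\Phi(\sigma,z))\,W(\sigma,z)\,d\sigma,\qquad \Phi(\sigma,z)=\phi^{T_l}_{\sigma_l}\cdots\phi^{T_1}_{\sigma_1}z.
\]
The weight $W$ is $C^1$, has compact support for $z\in\overline\Omega$, and satisfies $0\le W\le C\omega\circ\Phi$. Fix $z$. Let $\Pi_i$ be the image of the derivative of the $i$th point of the path with respect to $(\sigma_1,\dots,\sigma_i)$. Then
\[
 \Pi_{i+1}=d\phi^{T_{i+1}}_{\sigma_{i+1}}(\Pi_i+V_{T_{i+1}})\subset V_S.
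\]

For almost every $\sigma$, the inclusion $V_T+V_U\subset\Pi_i$ implies $V_{T\vee U}\subset\Pi_i$. To see this, cover the set where $\dim\Pi_i=\rho$ by countably many boxes. Choose them so that in each box, $\rho$ of the parameters give an embedding for every value of the others. The image $M$ of such a slice is a $C^2$ manifold, with tangent space $\Pi_i$ at the points in question.

If two $C^1$ vector fields are tangent to $M$ on a subset, their bracket is tangent at its density points. Indeed, for a defining function $\psi$ of $M$ and either field $Y$, the function $Y\psi$ is $C^1$ and vanishes on the subset. Its tangential derivatives therefore vanish at the density points. Iterating this, and using Lemma~\ref{lem:join} and Fubini's theorem, proves the assertion.

Take such a $\sigma$, and suppose that $\dim\Pi_i$ does not increase during a block $U_1\cdots U_s$. By induction, after the letter $U_j$ the space $\Pi$ contains $V_{U_1\vee\dots\vee U_j}$. For just before that letter it contains both $V_{U_j}$ and the distribution of the preceding join. Hence it contains the distribution of their join, which $\phi^{U_j}$ preserves. So every block either increases the dimension or ends with $\Pi=V_S$. Thus, for each $z$, the map $\Phi(\cdot,z)$ is a submersion into the leaf of $S$ almost everywhere on the support of $W$.

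Let $Z_\epsilon$ be the compact part of that support where the Jacobian of this map into the leaf is at most $\epsilon$. The measures of its $z$-sections are upper semicontinuous in $z$ and decrease to zero as $\epsilon\to0$. By Dini's theorem they do so uniformly. Let $R$ be the part of the integral over $Z_\epsilon$, for small $\epsilon$. By a change of variables in finitely many charts, the remainder has bounded density with respect to $\mu^S_{t_S(z)}$.
\end{proof}

We shall remove sets in such a way that each leaf is either removed entirely or barely changed. Call a set $D$ \emph{$\tau$-closed} if $\Av_T1_D\le\tau$ almost everywhere outside $D$, for every $T\in\cS$. The union of a $\tau$-closed set and a $\tau'$-closed set is $(\tau+\tau')$-closed. Inside one leaf of $S$ we use the same definition with all $T\preceq S$.

\begin{lemma}[Closure]\label{lem:cl}
For each $\tau>0$ there are a finite set $\cW$ of words, containing the empty word, and numbers $\tau_w>0$ with the following property. For every Borel set $B$ and every $\theta\in[\frac12,1]$, the set
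\[
 \cl_{\tau,\theta}B=\bigcup_{w\in\cW}\{\Av_w1_B>\theta\tau_w\}
\]
contains $B$, is $\tau$-closed, and has measure at most $C_\tau\mu(B)$. The analogous statement holds in each leaf, with uniform constants.
\end{lemma}

We abbreviate $\cl_{\tau,1}$ to $\cl_\tau$. This operation is monotone in $B$.

\begin{proof}
Let $\cW$ consist of the words with no mixing subword and no adjacent letters $UV$ with $U\preceq V$. This set is finite. Indeed, cut a long word with join $S$ into $n$ long blocks. Either the word is mixing, or one block has a smaller join and we use induction.

Order words lexicographically, reading from the right, with each word preceding its extensions to the left. Let $w\in\cW$, and suppose that $w$ is empty or that $T$ is not below its first letter. If $Tw\notin\cW$, it has a mixing prefix, which we replace by its join.

The last letter of this prefix is not above the letter before it, so the join is strictly above that last letter. The join is not below the following letter, because that last letter was not. Repeating the replacement, we reach a word $w'\in\cW$ that comes later than $w$. By Lemma~\ref{lem:mix}, for every $\eta>0$,
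\[
 \Av_{Tw}1_B\le\eta+C_\eta\Av_{w'}1_B.
\]

Put $D_w=\{\Av_w1_B>\theta\tau_w\}$. Outside $D_{w'}$ we get
\[
 \Av_T1_{D_w}\le2\tau_w^{-1}(\eta+C_\eta\tau_{w'}).
\]
Start with $\tau_\emptyset=\frac12$, and choose the thresholds in the order of the words. Taking first $\eta$ and then $\tau_{w'}$ small makes each of these bounds at most $\tau/|\cW|$.

If instead $T$ is below the first letter of $w$, then $D_w$ is a union of leaves of $T$, so $\Av_T1_{D_w}=0$ outside $D_w$. Summing over $w$ proves $\tau$-closedness. The measure bound is Chebyshev's inequality. In a leaf of $S$, use only letters $T\preceq S$.
\end{proof}

We now use complex scalars; real solutions are recovered by taking real parts. Let $\cK_S$ be the norm closure of the operators on $L^2(\mu)$ that act on the leaves of $S$ by a bounded measurable kernel. Each $\cK_S$ is a $C^*$-algebra, stable under multiplication by bounded functions. Its elements are compact on almost every leaf of $S$. Put $\cB_S=\sum_{T\preceq S}\cK_T$.

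\begin{lemma}[The graded algebra]\label{lem:alg}
We have $\cK_T\cK_U\subset\cK_{T\vee U}$, and $\cB_S$ is a $C^*$-algebra. If a matrix $M$ over $\cB_S$ has closed range, its Moore--Penrose inverse $M^+$ is a matrix over $\cB_S$.
\end{lemma}

\begin{proof}
The inclusion is clear for comparable foliations. In general, let $S=T\vee U$, and let $A=K_TK_U$ be a product of two operators with bounded kernels. Then $(A^*A)^n$ is the path integral for the mixing word $(UTTU)^n$, with an additional bounded factor. Split it as in Lemma~\ref{lem:mix}. The first part has norm $O(\sqrt\eta)$ by the Schur test, and the second has a bounded kernel. Hence $(A^*A)^n\in\cK_S$.

Now $\cK_S$ is a closed ideal in the $C^*$-algebra generated by $\cK_T,\cK_U,\cK_S$. In the quotient, $A^*A$ is nilpotent, so $A$ is zero there. This proves the inclusion.

Add the algebras $\cK_T$, $T\preceq S$, in decreasing linear order. At each stage we add a $C^*$-subalgebra to a closed ideal, and such a sum is closed. Finally, if $M$ has closed range, then $M^+=\psi(M^*M)M^*$ for a continuous $\psi$ with $\psi(0)=0$.
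\end{proof}

\section{Closed range}\label{app:closed}
Let $T_i$ be the foliation of $t_{j(i)}$. Let $J_i$ be the orthogonal projection of $L^2(\mu)$ onto the functions of $t_{T_i}$ that vanish on the leaves missing $\Omega_0$. On the other leaves $\Av_{T_i}1$ is bounded below, so $J_i\in\cK_{T_i}$. For $h\in L^2(\mu)^p$ put
\[
 L_Sh=1_E\sum_{T_i\preceq S}a_iJ_ih_i.
\]
For the largest $S$, its range is the space in Theorem~\ref{thm:lin}(a). Write $\chi_D=1-1_D$ and
\[
 \gamma(M)=\inf\{\|Mh\|:h\perp\ker M,\ \|h\|=1\},\qquad\gamma(0)=\infty.
\]
Thus $M$ has closed range exactly when $\gamma(M)>0$.

Let $M=1_FL_S$ for any measurable $F$, either on the whole space or on one leaf of $S$. Suppose that $D$ is $\tau$-closed and $h\perp\ker\chi_DM$. Then $h_i=J_ih_i$, and $h_i$ vanishes on the leaves of $T_i$ contained in $D$. On the other leaves, $\Av_{T_i}1_D\le\tau$. Therefore
\begin{equation}\label{eq:small}
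 \|1_DMh\|\le C_1\sqrt\tau\,\|h\|,
\end{equation}
with $C_1$ independent of $E,F,D,\tau$ and the leaf.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $M$ be as above, with $\gamma(M)>0$. Suppose that the spectral subspace $Z$ of $|M|$ for the interval $(0,c)$ is finite-dimensional. Let $D$ be $\tau$-closed, with $C_1\sqrt\tau\le c/4$ and $\|1_De\|\le\|e\|/4$ for all $e\in MZ$. Then $\gamma(\chi_DM)\ge\gamma(M)/2$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto $(\ker\chi_DM)^\perp$. Write $h=Ph$ as $Px+v$, where $x\in Z$, $v=Pv$ and $v\perp PZ$. Then $v$ is orthogonal to $Z$ and to $\ker M$. Hence $Mv\perp Mx$ and $\|Mv\|\ge c\|v\|$. By \eqref{eq:small} and the hypothesis,
\[
 \|1_DM(x+v)\|\le\tfrac14\bigl(\|Mx\|+\|Mv\|\bigr)\le\tfrac12\|M(x+v)\|.
\]
Since $h=P(x+v)$ and $x+v\perp\ker M$, it follows that
\[
 \|\chi_DMh\|=\|\chi_DM(x+v)\|\ge\tfrac12\gamma(M)\|x+v\|\ge\tfrac12\gamma(M)\|h\|.\qedhere
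\]
\end{proof}

Taking $c=\gamma(M)$ and $Z=0$ shows that closed range survives the removal of any $\tau$-closed set, once $\tau$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:lin}(a)]
We treat the foliations in their linear order. Assume that $L_U$ has closed range for every $U$ before $S$, and write $L=L_S$. For any sufficiently small $\tau$, we shall find a $2\tau$-closed set $D$ with $\mu(D)\le\mu(E)/2$ and $\gamma(\chi_DL)>0$. By the preceding remark, replacing $E$ by $E\setminus D$ then completes the induction step.

\step{Step 1 (inversion up to a compact error).}
There are matrices $G$ over $\cB_S$ and $K$ over $\cK_S$ such that
\begin{equation}\label{eq:param}
 L=LGL+LK.
\end{equation}
Say that a $p\times p$ matrix has \emph{type $U$} if its entries lie in $\cK_U$ and its $i$th row vanishes unless $T_i\preceq U$. Initially, \eqref{eq:param} holds with $G=0$ and with $K$ the diagonal matrix of those $J_i$ for which $T_i\preceq S$. This $K$ is a sum of matrices of types $\preceq S$.

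Suppose that $K=K_U+K'$, where $K_U$ has type $U\prec S$ and $K'$ is a sum of matrices of later types. Then
\[
 LK_U=L_UK_U=LL_U^+LK_U=LL_U^+\bigl((I-LG)L-LK'\bigr).
\]
So \eqref{eq:param} also holds for $G+L_U^+(I-LG)$ and $K'-L_U^+LK'$. The $i$th component of $L_U^+$ is unchanged by $J_i$. By Lemma~\ref{lem:alg}, multiplication by $L_U^+L$ therefore takes type $V$ to a sum of types $\succeq V$. We have removed the type $U$ without creating an earlier one. Eventually only the type $S$ remains.

\step{Step 2 (estimates on one leaf).}
All these operators act leaf by leaf for $S$. Choose $C_G\ge\max\{1,\|G\|\}$ and a matrix $K_0$ with bounded kernels such that $\|K-K_0\|\le\frac14$. Its Hilbert--Schmidt norms on the leaves are bounded by some $C_2$. Take $\tau$ with $C_GC_1\sqrt{3\tau}\le\frac1{16}$, and put $c=1/(4C_G)$.

Work on one leaf, outside a null set of leaves. Let $D$ be $3\tau$-closed and $h\perp\ker\chi_DL$. Then $h\perp\ker L$, so \eqref{eq:param} gives $\|h\|\le\|GLh+Kh\|$. With \eqref{eq:small}, this yields
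\begin{equation}\label{eq:fred}
 \|h\|\le2C_G\|\chi_DLh\|+2\|K_0h\|.
\end{equation}
On the spectral subspace of $|\chi_DL|$ for $(0,c)$ we thus have $\|h\|\le4\|K_0h\|$. This subspace is finite-dimensional, so $\gamma(\chi_DL)>0$ on the leaf.

We need a lower bound that is uniform over the leaves. Removing bad leaves forces us to remove parts of other leaves, which may create new small singular values. To control this, define for any subset $D$ of a leaf
\[
 \kappa(D)=\|K_0P_{\ker\chi_DL}\|_{\mathrm{HS}}^2\le C_2^2,
\]
where $P$ denotes orthogonal projection. This quantity increases with $D$.

\step{Step 3 (instability enlarges the kernel).}
For every $\epsilon>0$ there is $\delta\in(0,\tau]$ such that, for almost every leaf and every $\tau$-closed set $D$ in it, one of the following holds.
\begin{enumerate}
\item[(i)] Some set $A$ of leaf measure at most $\epsilon$ satisfies $\kappa(D\cup A)\ge\kappa(D)+\frac15$.
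\item[(ii)] $\inf_{D'}\gamma(\chi_{D\cup D'}L)>0$, where $D'$ ranges over the $\tau$-closed sets of leaf measure at most $\delta$.
\end{enumerate}

Suppose that (ii) fails. There are such sets $D_j$ and unit vectors $h_j\perp\ker\chi_{D\cup D_j}L$ with $\chi_{D\cup D_j}Lh_j\to0$. By \eqref{eq:fred}, $\liminf\|K_0h_j\|\ge\frac12$. Pass to a subsequence along which $1_{D_j}$ converges weak-$*$ to some $\psi$. In the leaf, put $D^*=\cl_\tau\{\psi>\frac1{20}\}$. Its measure is at most $20C_\tau\delta$.

Let $M=\chi_{D\cup D^*}L$. By Step 2, $\gamma(M)>0$ and the space $Z$ of Lemma~\ref{lem:pert} is finite-dimensional. Uniformly for unit vectors $e\in MZ$,
\[
 \|1_{D_j}e\|^2\to\int\psi|e|^2\le\tfrac1{20}.
\]
Lemma~\ref{lem:pert} gives $\gamma(\chi_{D_j}M)\ge\gamma(M)/2$ for large $j$. Since $\chi_{D_j}Mh_j\to0$, the projection $h_j'$ of $h_j$ onto $\ker\chi_{D_j}M$ satisfies $\|h_j'-h_j\|\to0$.

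This kernel contains $\ker\chi_DL$, to which $h_j$, and hence $h_j'$, is orthogonal. For large $j$ we obtain
\[
 \kappa(D\cup D^*\cup D_j)\ge\kappa(D)+\|K_0h_j'\|^2/\|h_j'\|^2\ge\kappa(D)+\tfrac15.
\]
This is (i), provided that $(20C_\tau+1)\delta\le\epsilon$.

\step{Step 4 (exhaustion).}
Start with $B_0=\emptyset$ and put $D_i=\cl_\tau B_i$. Let $Y_i$ be the set of leaves of $S$ on which (i) holds for $D_i$. Form $B_{i+1}$ by adding to $B_i$ one set $A$ from (i) in each of these leaves.

The choice can be made measurably. In the chart of $S$, identify subsets of leaves with elements of the measure algebra of a fixed box, which is a Polish space. The kernel projection of an operator $M$ is the strong limit of $(I+jM^*M)^{-1}$. Consequently $\kappa$, $\gamma$ and $\tau$-closedness are Borel in the leaf and the set. Analytic sets are Lebesgue measurable, and by the Jankov--von Neumann theorem they admit measurable selections \cite[Theorems 18.1 and 21.10]{kechris}. This gives the choice, and also the measurability of the infimum in (ii). We take Borel versions of the resulting sets.

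By the bound on $\kappa$, almost every leaf belongs to at most $5C_2^2$ of the $Y_i$. Hence $|Y_i|\to0$, and $\mu(B_i)\le C\epsilon$ for all $i$. Choose $\epsilon$ so that $\mu(D_i)\le\mu(E)/4$ for all $i$; this fixes $\delta$.

Now choose $i$ large and then $\gamma_0>0$ small. The union $B$ of the leaves on which the infimum in (ii) for $D_i$ is less than $\gamma_0$ then has arbitrarily small measure. So we may assume that $D'=\cl_\delta B$ has measure at most $\mu(E)/4$.

Almost every leaf not contained in $D'$ lies outside $B$, and meets $D'$ in a $\tau$-closed set of leaf measure at most $\delta$. Thus $\gamma(\chi_{D_i\cup D'}L)\ge\gamma_0$ on almost every leaf, and hence on the whole space.
\end{proof}

\section{Regular solutions}\label{app:reg}
The inverse supplied by Appendix~\ref{app:closed} involves the indicator function of a rough set, so it need not preserve smoothness. We approximate it by a smooth operator and iterate on successively finer scales.

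\begin{proof}[Proof of Theorem~\ref{thm:lin}(b)]
By part (a), we may assume that $L=L_S$, for the largest $S$, has closed range. This range contains $1_Eq$. By Lemma~\ref{lem:alg}, the components of $G=L^+=G1_E$ have the form $G_i=\sum_UK_{iU}$ with $K_{iU}\in\cK_U$. Extend $a_i$ and $q$ to compactly supported $C^\beta$ functions, where $1<\beta<2$, and scale so that $\|q\|_2\le1$. We write $H^s$ for the $L^2$ Sobolev spaces.

\step{Step 1 (a smooth approximate inverse).}
There is a constant $C$ with the following property. For each $\eta>0$ there is $\tau>0$ such that, for each $\epsilon>0$, we can find a set $B$ with $\mu(B)<\epsilon$, a constant $C'$, and a linear operator $\tilde G$ satisfying
\begin{align}
 &\|\tilde Gu\|_2\le C\|u\|_2,\qquad\|\tilde Gu\|_{H^2}\le C\|u\|_{H^2}+C'\|u\|_2,\label{eq:bounds}\\
 &\|u-\cL\tilde Gu\|_{L^2(E\setminus D)}\le\eta\|u\|_2.\label{eq:approx}
\end{align}
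Here $u$ is compactly supported in $\Omega_1$, and $\tilde G_iu$ is a function on the target space of $t_{T_i}$. In \eqref{eq:approx}, $D$ is any $2\tau$-closed set containing $B$, and $u$ is assumed to agree on $E\setminus D$ with an element of the range of $L$.

To construct $\tilde G$, compress $K_{iU}$ to $L^2(\Omega_1)$. In the chart of $U$, it becomes a bounded measurable family $K(s)$ of compact operators in the leaf variable. Replace $K(s)$ by $PK(s)P$, where $P$ projects onto a large finite-dimensional space of smooth, compactly supported functions, and then mollify in $s$.

These operations do not increase the bound on the norms, and they converge in norm for almost every $s$. By Egorov's theorem, the resulting operator $\tilde K_{iU}$ is as close as we like to $K_{iU}$ outside a union of leaves of arbitrarily small measure. Let $B$ be the union of these exceptional sets.

In the second derivatives of $\tilde K_{iU}u$, the only terms containing two derivatives of $u$ are of the form $\tilde K(s)\partial_s^2u$. The others involve at most one derivative of $u$. Interpolation therefore gives bounds of the form \eqref{eq:bounds}, with $C$ independent of the approximation.

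Let $A_i$ average over the leaves of $T_i$ against a $C^2$ weight compactly supported in $\Omega_1$, normalized to have mass one on the leaves meeting $\Omega_0$. This operator is bounded on $L^2$ and on $H^2$. Put $\tilde G_i=A_i\sum_U\tilde K_{iU}$. Then \eqref{eq:bounds} holds.

On $\Omega_0$ we have $G_iu=(A_iG_iu)\circ t_{T_i}$. The Schur test gives
\[
 \|\chi_D\Av_T1_D\|\le C\sqrt\tau\qquad(T\in\cS).
\]
Since $B\subset D$, it follows that $\cL\tilde G$ and $LG$ are arbitrarily close as operators into $L^2(E\setminus D)$, when $\tau$ is small and the approximations are fine. It also follows that $\|\chi_DLG1_D\|\to0$ as $\tau\to0$, uniformly in $D$, because $LG\in\sum_U\cK_U$.

Finally, Lemma~\ref{lem:pert} lets us write $u=Lv$ on $E\setminus D$ with $\|v\|\le C\|u\|_2$. Then
\[
 LGu=Lv+LG1_D(1_Eu-Lv),
\]
and \eqref{eq:approx} follows.

\step{Step 2 (domains for the iteration).}
Put $\rho_l=\rho_0\lambda^{-l}$, where $\lambda\ge2$. The parameters will be chosen in the order $\lambda,\eta,\tau,\epsilon,\rho_0$. For small $\epsilon$ and $\rho_0$, we construct increasing $2\tau$-closed sets $D_l\supset B$ whose union has measure less than $\mu(E)$, such that
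\begin{equation}\label{eq:thick}
 |\mathrm B(z,\rho_l)\cap(E\setminus D_l)|\ge\tfrac12|\mathrm B(z,\rho_l)|\qquad\text{for }z\in E\setminus D_{l+1}.
\end{equation}
Here $\mathrm B(z,\rho)$ denotes a Euclidean ball.

Choose a finite union of cubes $O$ with $|O\triangle E|<\epsilon$. Put $D^*=\cl_\tau(B\cup(E\setminus O))$ and $F=E\setminus D^*\subset O$. For small $\rho_0$, the $\rho_0$-neighborhood $O'$ of $O$ satisfies $|O'\setminus F|\le C_\tau'\epsilon$. Let $N_l$ be the set of $z\in F$ for which $F$ fills less than half of $\mathrm B(z,\rho_l)$.

Let $C_3\ge1$ be a Lipschitz constant in $z$ for the path maps of the words in Lemma~\ref{lem:cl}. Put $B^0=\emptyset$, and let $B^{l+1}$ be the union of $N_l$ and the closed $C_3\rho_l$-neighborhood of $B^l$. Every point of $\bigcup_lB^l$ lies within $C_3\rho_l$ of some $N_l$. At such a point, the maximal function of $1_{O'\setminus F}$ is at least $\frac12(C_3+1)^{-n}$. By the Hardy--Littlewood inequality, $|\bigcup_lB^l|\le C_\tau''\epsilon$.

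Set
\[
 D_l'=\cl_{\tau,\theta_l}B^l,\qquad\theta_l=\tfrac12+2^{-l-1},\qquad D_l=D^*\cup D_l'.
\]
These sets increase and have the required measure when $\epsilon$ is small. If $|z-z'|\le\rho_l$, the path integral formula gives
\[
 \Av_w1_{B^{l+1}}(z)\ge\Av_w1_{B^l}(z')-C_\tau'''\rho_l\qquad(w\in\cW).
\]
For small $\rho_0$, the error is less than $(\theta_l-\theta_{l+1})\min_w\tau_w$ for every $l$. Thus, if $z\in E\setminus D_{l+1}$, the ball $\mathrm B(z,\rho_l)$ misses $D_l'$. Also $z\in F\setminus N_l$. This proves \eqref{eq:thick}.

\step{Step 3 (iteration).}
Put $e_l=\lambda^{-l\beta}$. Starting from $h^0=0$, we construct $h^l$ with
\begin{equation}\label{eq:ind}
 \|q-\cL h^l\|_{L^2(E\setminus D_l)}\le e_l,\qquad\|h^l\|_{H^2}\le e_l\rho_l^{-2},\qquad\|h^{l+1}-h^l\|_2\le Ce_l.
\end{equation}
In this step, the constants $C$ are independent of $l,\lambda,\eta,\tau,\epsilon,\rho_0$.

Let $r_l=q-\cL h^l$. Let $\tilde r_l$ be the same expression with $q$ and the $a_i$ convolved with an even mollifier at scale $\rho_l$. On $\Omega_1$,
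\[
 \|\tilde r_l-r_l\|_2\le C\rho_l^\beta(1+\|h^l\|_2),\qquad
 \|\tilde r_l\|_{H^2}\le C\|h^l\|_{H^2}+C\rho_l^{\beta-2}(1+\|h^l\|_2).
\]
We have $\rho_l^\beta=\rho_0^\beta e_l$, and the earlier increments bound $\|h^l\|_2$ uniformly. So for small $\rho_0$,
\[
 \|\tilde r_l-r_l\|_2\le\eta e_l,\qquad\|\tilde r_l\|_{H^2}\le Ce_l\rho_l^{-2}.
\]

Take a maximal $\rho_l/4$-separated subset of $E\setminus D_{l+1}$. The balls of radius $\rho_l$ about its points lie in $\Omega_1$ and have bounded overlap. Choose a cutoff $\zeta$ supported in their union, equal to one on $E\setminus D_{l+1}$, with $|\nabla^j\zeta|\le C\rho_l^{-j}$ for $j\le2$.

If a set $A$ fills at least half of a ball $\mathrm B$ of radius $\rho$, then
\[
 \|v\|_{L^2(\mathrm B)}+\rho\|\nabla v\|_{L^2(\mathrm B)}\le C\bigl(\|v\|_{L^2(A)}+\rho^2\|\nabla^2v\|_{L^2(\mathrm B)}\bigr).
\]
This is elementary for affine $v$, and follows in general from Poincar\'e's inequality. Apply it in each ball, using \eqref{eq:thick}, and sum the squares. For $u=\zeta\tilde r_l$ we get
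\[
 \|u\|_2+\rho_l^2\|u\|_{H^2}\le Ce_l.
\]

Put $h^{l+1}=h^l+\tilde Gu$. By \eqref{eq:bounds}, the increment has $L^2$ norm at most $Ce_l$. If $C'\rho_0^2\le1$, then also $\|h^{l+1}\|_{H^2}\le Ce_l\rho_l^{-2}$. This is at most $e_{l+1}\rho_{l+1}^{-2}$ once $\lambda^{2-\beta}\ge C$, which fixes $\lambda$.

On $E\setminus D_{l+1}$, the function $\zeta r_l$ agrees with an element of the range of $L$, and
\[
 r_{l+1}=(\zeta r_l-\cL\tilde G\zeta r_l)+\cL\tilde G\zeta(r_l-\tilde r_l).
\]
By \eqref{eq:approx} and \eqref{eq:bounds}, its norm there is at most $C\eta e_l$. Choosing $\eta\le\lambda^{-\beta}/C$ closes the induction.

\step{Step 4 (return to differentiable functions).}
Fix $1<s<\beta$. Interpolating in \eqref{eq:ind} gives $\|h^{l+1}-h^l\|_{H^s}=O(\lambda^{-l(\beta-s)})$. So $h^l$ converges in $H^s$, and its limit solves $\cL h=q$ almost everywhere on $E\setminus\bigcup_lD_l$, a set of positive measure.

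Each component of the limit agrees with a $C^s$ function outside a set of arbitrarily small measure. To see this, expand it as $\sum c_I\psi_I$ in compactly supported $C^2$ wavelets, normalized in $L^\infty$, where the dyadic cubes $I$ have side $\ell(I)\le1$. Membership in $H^s$ means that $\sum|I|\,\ell(I)^{-2s}|c_I|^2<\infty$, and membership in $C^s$ means that $\sup\ell(I)^{-s}|c_I|<\infty$ \cite{meyer}. Delete the terms with $|c_I|>M\ell(I)^s$. The remaining series is in $C^s$, and the deleted terms are supported on a set of measure $O(M^{-2})$.

Since the $t_{T_i}$ are submersions, the preimages of these sets in $\Omega_0$ also have measure $O(M^{-2})$. For large $M$, the truncated functions $\tilde h_i\in C^{1+}$ therefore solve the equation on a subset of $E$ of positive measure.
\end{proof}

\end{document}
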